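# Exact Alignment of Noisy Networks via Entropic Transition Couplings: The Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when transition couplings of random walks can recover the hidden matching between two sparse random networks that differ in a constant fraction of their edges. Stationary transition couplings, which underlie the NetOTC procedure of Yi, O'Connor, McGoff and Nobel, place vanishing mass on this matching. We study a finite-horizon version whose entropic penalty grows geometrically in time. It is a convex program of polynomial size. We show that it turns a local cost with small constant error rates into a vertex alignment with no errors, without seeds, rounding or post-processing. For unlabeled networks, a suitable cost of bounded radius gives exact recovery whenever the squared edge correlation exceeds Otter's constant $0.338\ldots$, for average degrees down to the information-theoretic limit. At or below this constant, every local cost aligns a vanishing fraction of the vertices correctly. We obtain the corresponding sharp threshold for networks with noisy vertex labels.

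**Keywords:** graph alignment, optimal transport, transition coupling, convex relaxation, Otter's constant

## 1 Introduction

Network alignment seeks a correspondence between the vertices of two networks. In applications the networks are rarely isomorphic. They are noisy observations of a common structure, and a fixed proportion of the edges of each may be missing from the other. Optimal transport is a popular approach to alignment, but little is known about whether it finds the right correspondence at such noise levels.

The NetOTC procedure of Yi et al. (2021) couples the random walks on two networks, one transition at a time, so as to minimize a cost on pairs of vertices. The cost may be crude, such as a comparison of degrees. The idea is that the coupling constraints combine many crude comparisons into an accurate alignment. Yi et al. support this with experiments on isomorphic graphs, block models and approximate factors.

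In this paper we prove that the idea works under constant noise, and we find its exact limit. The stationary formulation has to be changed, as no stationary transition coupling concentrates on the true matching. We couple non-backtracking walks for $k=O(\log^* n)$ steps, where $n$ is the number of vertices and $\log^*$ is the iterated logarithm. The cost is charged at the last step. Step $t$ carries an entropic penalty proportional to $(\gamma d)^{t-k}$, where $d$ is the average degree and $\gamma$ is a constant. We call this convex program *tempered NetOTC*.

Our first main result is an amplification theorem. Suppose that a zero-one cost accepts most true pairs of vertices and at most a small constant fraction of false pairs. Each vertex may then have order $n$ false partners of zero cost. Nevertheless, with high probability, the unique optimal vertex alignment is the true permutation.

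Our second main result says when such a cost exists. The criterion is the divergence of an explicit series over trees. When the series converges, the program fails for every local cost and every choice of penalties. For sparse Erdős–Rényi graphs the criterion is Otter's threshold, which is conjectured to be the limit for all polynomial-time algorithms. The published guarantees for convex relaxations that we know of require vanishing noise.

The mechanism is as follows. The entropic transport cost between two neighborhoods of size $d$ fluctuates at scale $d^{-1/2}$. These fluctuations have the form $a(u)+b(v)$, so they affect all couplings equally. For unrelated neighborhoods, the remainder has order $1/d$ and exponential tails. For related neighborhoods, an advantage at one step produces an exponentially larger advantage at the preceding step, relative to this remainder. The penalties are chosen to follow the factor $1/d$.

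### 1.1 Outline of the Paper

Section 2 reviews related work. Section 3 describes the network model, and Section 4 defines the procedure. The results are stated in Section 5 and discussed in Section 6. Section 7 contains the proofs.

## 2 Related Work

**Transition couplings.** Optimal transition couplings and their entropic regularization were studied by O'Connor et al. (2022) and applied to networks by Yi et al. (2021). Hoàng et al. (2025) prove isomorphism guarantees for a reversible variant in the absence of noise. Finite-horizon couplings with a terminal cost define the Weisfeiler–Lehman distance of Chen et al. (2022), and Brugère et al. (2023) consider regularized versions. Our program belongs to this family. What is new is the penalty schedule and the statistical analysis.

**Matching correlated random graphs.** The information-theoretic limits are due to Cullina and Kiyavash (2017) and Wu et al. (2022). Degree profiles (Ding et al., 2021) resemble one step of our recursion and tolerate inverse polylogarithmic noise. Mao, Rudelson and Tikhomirov (2023) obtain exact recovery at small constant noise.

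Otter's threshold was reached by Mao, Wu, Xu and Yu (2023), who count trees with $\Theta(\log n)$ edges and then apply seeded matching. It was also reached by Ganassali et al. (2024) for partial recovery at large constant degree, using likelihood ratios on trees. Cheng et al. (2026) give near-quadratic-time algorithms above the threshold. Ding, Du and Li (2023) give low-degree evidence that it is a computational barrier for sparse graphs. It is not a barrier when the degree is a power of $n$ (Ding and Li, 2023).

The tree polynomials in Section 7.4, and the second moment identity they satisfy, are those of Ganassali et al. (2024) with labels added. Our cost uses a bounded number of them, so it carries only a bounded amount of information about a pair of vertices.

**Convex relaxations.** A regularized quadratic relaxation succeeds after rounding at inverse polylogarithmic noise (Fan et al., 2023). In the Gaussian model, the solution of the Birkhoff relaxation moves away from the true permutation at noise about $n^{-1/2}$ (Varma et al., 2025; Massoulié et al., 2026).

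**Entropic transport between samples.** We bound potentials by Jensen's inequality, as in Mena and Niles-Weed (2019). We compare matrix scaling with the permanent, as in Linial et al. (2000). Second-order effects of size $1/d$ for samples of size $d$ appear in Harchaoui et al. (2024) and Rigollet and Stromme (2022). Our argument needs a tail bound whose conclusion has the same form as its hypothesis, so that it can be iterated. This is Proposition 9.

## 3 Correlated Networks and Their Random Walks

### 3.1 The Network Model

Fix $s\in(0,1]$ and $\beta,\delta>0$. Let $(p_{uv})$ be a symmetric non-negative $n\times n$ matrix with zero diagonal such that

$$
\sum_v p_{uv}=d\ \text{ for all }u,\qquad \max_{u,v}p_{uv}\le n^{-\beta},\qquad sd\ge(1+\delta)\log n,\qquad \log d=o\Big(\frac{\log n}{\log^* n}\Big). \tag{1}
$$

Here $\log^* n$ is the number of natural logarithms needed to reduce $n$ to at most $1$. We assume (1) throughout.

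Independently for each pair $\{u,v\}$, an edge is placed in both $G_1$ and $G_2$ with probability $sp_{uv}$, in $G_1$ only with probability $(1-s)p_{uv}$, and in $G_2$ only with probability $(1-s)p_{uv}$. The choice $p_{uv}=d/(n-1)$ gives correlated Erdős–Rényi graphs. For these, the third condition in (1) is necessary for exact recovery, up to the factor $1+\delta$. The model also includes block models with equal expected degrees. The procedure will not use the matrix $(p_{uv})$.

Vertices may carry noisy labels. Fix a finite set $\mathcal A$ and a symmetric distribution $\lambda$ on $\mathcal A\times\mathcal A$ whose marginal $\lambda_1$ is positive. Each vertex independently receives a pair of labels from $\lambda$, one shown in each network. Unlabeled networks are the case $|\mathcal A|=1$.

Finally, the vertices of $G_2$ are renamed by an unknown permutation. The procedure does not depend on vertex names, so we take this permutation to be the identity. "With high probability" means with probability tending to one as $n\to\infty$.

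### 3.2 Non-Backtracking Walks and Local Costs

A *state* is a vertex $u$ or a directed edge $(w,u)$. In either case its *head* is $u$. The successors of a vertex $u$ are the directed edges $(u,z)$. The successors of $(w,u)$ are the directed edges $(u,z)$ with $z\ne w$. The non-backtracking walk starts at a vertex and repeatedly moves to a uniformly chosen successor. With high probability every state has a successor.

Let $\mathcal X_j$ be the countable set of finite rooted trees of depth at most $j$ with vertex labels in $\mathcal A$, up to isomorphism. For a state $e$ of $G_1$, define $x_j(e)\in\mathcal X_j$ recursively. Its root has the label of the head of $e$, and for $j\geq1$ its subtrees are the trees $x_{j-1}(f)$, where $f$ ranges over the successors of $e$. Define $y_j(e')$ in $G_2$ in the same way.

A *cost of radius $r$* is a function $c$ on $\mathcal X_r\times\mathcal X_r$, which may depend on $n$. We write $c(e,e')$ for $c(x_r(e),y_r(e'))$. Label costs have radius zero, and degree costs have radius one.

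### 3.3 Correlated Trees

Let $\mu_j$ be the law on $\mathcal X_j$ of a Galton–Watson tree with Poisson$(d)$ offspring and independent labels from $\lambda_1$. The law $\mathbb Q_j=\mu_j\otimes\mu_j$ describes the neighborhoods of a false pair.

The law $\mathbb P_j$ of a true pair is defined recursively. The two root labels have law $\lambda$. For $j\ge1$, the roots have a Poisson$(sd)$ number of common children, each contributing a pair of subtrees with law $\mathbb P_{j-1}$. Each root also has a Poisson$((1-s)d)$ number of private children, with subtrees of law $\mu_{j-1}$. All these choices are independent. Both marginals of $\mathbb P_j$ equal $\mu_j$.

## 4 Tempered NetOTC

### 4.1 The Optimization Problem

A *transition coupling of horizon $k$* has two parts. The first is a coupling $\pi$ of the uniform distributions on the two vertex sets. The second specifies, for each $1\le t\le k$ and each pair of states, a coupling $R_t(\cdot\mid e,e')$ of the uniform distributions on their successors. Together they define a Markov chain $(X_t,Y_t)_{0\le t\le k}$ whose coordinates are the two non-backtracking walks.

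Write $K(R)$ for the Kullback–Leibler divergence of a coupling $R$ from the independent coupling. Given a cost $c$ and weights $\varepsilon_t\ge0$, tempered NetOTC is the problem

$$
\text{minimize}\quad \mathbb E\,c(X_k,Y_k)+\sum_{t=1}^k\varepsilon_t\,\mathbb E\,K\big(R_t(\cdot\mid X_{t-1},Y_{t-1})\big). \tag{2}
$$

As in NetOTC, the *vertex alignment* is the law $\pi$ of $(X_0,Y_0)$.

### 4.2 Computation

Take as variables the laws of $(X_{t-1},Y_{t-1},X_t,Y_t)$. The constraints are then linear. Each penalty is a relative entropy between two linear functions of the variables, so (2) is a convex program. With high probability it has $O(kn^2d^4)$ variables.

It can also be solved backwards in time. Set $W_k=c$ and

$$
W_{t-1}(e,e')=\min_R\Big\{\sum_{f,f'}R(f,f')\,W_t(f,f')+\varepsilon_tK(R)\Big\}, \tag{3}
$$

where $R$ ranges over couplings of the two successor distributions. The optimal vertex alignments are exactly the minimizers of $\sum_{u,v}\pi(u,v)W_0(u,v)$. Thus one solves a collection of small entropic transport problems, followed by one assignment problem. The proof of Theorem 2 tolerates an additive error $d^{-k}$ in $W_0$, so the computation takes polynomial time.

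## 5 Theoretical Properties of Tempered NetOTC

### 5.1 Stationary Transition Couplings

Two coupled walks at a true pair separate when one of them takes an edge that the other lacks, and they rarely meet again. This restricts every feasible point of the stationary problem, whatever the cost or regularization.

**Proposition 1.** *Let $s<1$. With high probability, every stationary transition coupling of the simple random walks on $G_1$ and $G_2$, with marginals proportional to degree, gives total mass $o(1)$ to the true pairs.*

### 5.2 Exact Recovery from a Weak Cost

**Theorem 2.** *For every $s_0\in(0,1]$ and $\delta>0$ there are constants $q\in(0,1)$ and $\gamma,A>0$ with the following property. Let $s\ge s_0$, let $r$ be fixed, and let $c$ be a zero-one cost of radius $r$ such that, for large $n$,*

$$
\mathbb P_r(c=0)\ge 3/4\qquad\text{and}\qquad \mathbb Q_r(c=0)\le q. \tag{4}
$$

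*Set $k=2\log^* n+26$ and $\varepsilon_t=A^{-1}(\gamma d)^{t-k}$. Then, with high probability, every solution of (2) has vertex alignment*

$$
\pi(u,v)=n^{-1}\,\mathbb I(u=v).
$$

In particular, degrees alone suffice when the noise is a small constant.

**Corollary 3.** *Let $q$ be the constant of Theorem 2 for $s_0=1/2$. If $s\ge1-q^2/8$, the conclusion of that theorem holds for the cost $\mathbb I(|\deg u-\deg v|>q\sqrt d)$, where $u$ and $v$ are the heads of the two states.*

### 5.3 The Sharp Threshold

Since $\lambda$ is symmetric, $L^2(\lambda_1)$ has an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{|\mathcal A|-1}$ with

$$
\sum_{a,b}\lambda(a,b)\phi_i(a)\phi_j(b)=\sigma_i\,\mathbb I(i=j),\qquad \sigma_0=1,\quad|\sigma_i|\le1 .
$$

A *colored tree* is an isomorphism class of finite rooted trees in which each vertex $v$ has a color $i(v)\in\{0,\dots,|\mathcal A|-1\}$. Define

$$
w(\tau)=s^{\#\text{edges}(\tau)}\prod_{v\in\tau}\sigma_{i(v)},\qquad Z=\sum_\tau w(\tau)^2,
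$$

where the sum is over all colored trees.

The extreme optimal vertex alignments are permutations. Choose one of them uniformly at random, and call the fraction of vertices that it matches correctly the *accuracy* of (2).

**Theorem 4.**

1. *If $Z=\infty$, there is a zero-one cost of fixed radius, computable in polynomial time from $d$, $s$ and $\lambda$, for which the conclusion of Theorem 2 holds.*
2. *If $Z<\infty$, the accuracy tends to zero in probability for every deterministic choice of horizon $k$, weights $\varepsilon_t\ge0$ and real cost of radius $r$ with $k+r=o(\log n/\log d)$.*
3. *If $s<1$, there is a constant $C$ such that the accuracy tends to zero in probability for every such choice with $k+r\le\log^* n-C$, whatever the value of $Z$.*

Part 3 shows that the horizon in Theorem 2 is optimal up to a factor $2+o(1)$.

**Example 5.** The number of rooted unlabeled trees with $m$ edges is asymptotic to a constant times $m^{-3/2}\alpha^{-m}$, where $\alpha=0.3383\ldots$ (Otter, 1948). For unlabeled networks, therefore, $Z=\infty$ exactly when $s^2>\alpha$. Exact recovery persists when each network lacks $41\%$ of the edges of the other.

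In general, put $\chi=\sum_i\sigma_i^2$, and let $Z_j$ be the contribution to $Z$ of trees of depth at most $j$. Decomposing a tree at its root gives

$$
Z_0=\chi,\qquad Z_{j+1}=\chi\prod_{\operatorname{depth}(\tau)\le j}\big(1-s^2w(\tau)^2\big)^{-1}. \tag{5}
$$

Hence $Z\ge\chi e^{s^2Z}$, which forces $Z=\infty$ when $s^2\chi>1/e$. At any constant edge correlation, a bounded amount of label information per vertex is enough for exact recovery.

## 6 Conclusion

A single transport problem between random walks can recover a hidden matching exactly under constant noise. Its best possible accuracy jumps from zero to one at an explicit threshold, which is Otter's threshold for unlabeled networks.

The results are asymptotic, and the constants in our proof are far too conservative to guide practice. The negative statements concern the programs (2), not all efficient algorithms. We do not know the exact threshold for degree costs, whether the entropic penalty is necessary, or how to treat dense networks and unequal expected degrees.

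## 7 Proofs

For a random variable $Y$, let $\|Y\|_p$ be the $L^p$ norm, and define the Orlicz norm

$$
\|Y\|=\inf\{t>0:\mathbb Ee^{|Y|/t}\le2\}.
$$

For an $m\times m'$ matrix $F$, let $\langle F\rangle$ be the average of its entries. A *density* is a non-negative matrix in which every row and every column has average $1$. With operations taken entrywise, put

$$
S(F)=\max_{\rho\text{ a density}}\langle\rho\,(F-\log\rho)\rangle .
$$

For $\varepsilon_t>0$, the right side of (3) equals $-\varepsilon_tS(-W_t/\varepsilon_t)$, where the matrix is indexed by successors. Writing $\bar a,\bar b$ for averages, we have

$$
|S(F)|\le\max_{i,j}|F_{ij}|,\qquad S\big((F_{ij}+a_i+b_j)\big)=S(F)+\bar a+\bar b. \tag{6}
$$

We use two classical results.

* **The Schrödinger system** (see Carlier and Laborde, 2020). If $f$ is a bounded function on the product of two countable probability spaces with full support, there are bounded functions $a,b$ such that $e^{f(x,y)-a(x)-b(y)}$ integrates to $1$ in each variable. For a matrix $F$ and uniform measures, this density attains $S(F)$, so $S(F)=\bar a+\bar b$.
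* **The van der Waerden inequality** (Egorychev, 1981; Falikman, 1981). An $m\times m$ density has permanent at least $m!$.

### 7.1 Results on Entropic Transport between Samples

In this subsection $\mu$ is a fully supported probability measure on a countable set, $\mathbb Q=\mu\otimes\mu$, and $\kappa\ge1$ is fixed. All constants $C$, and the meaning of "large $d$", depend only on $\kappa$. A bounded function $g(x,y)$ is *balanced* if $e^g$ integrates to $1$ in each variable and $\mathbb E_{\mathbb Q}e^{100|g|}\le2$.

**Lemma 6.** *Let $m_0=\min(m,m')\ge6$ and $N\le m_0$. Given $z_1,\dots,z_N\in[-z,z]$, there is an $m\times m'$ matrix with zero row and column sums whose $(i,i)$ entry is $z_i$ for $i\le N$, and whose other entries have absolute value at most $6z/m_0$.*

*Proof.* For $\zeta\in\mathbb R^N$, extended by zeros, consider the matrix

$$
\zeta_i\,\mathbb I(i=j)-\frac{\zeta_i}{m'}-\frac{\zeta_j}{m}+\frac{\sum_l\zeta_l}{mm'} .
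$$

Its row and column sums vanish. The last three terms have total absolute value at most $3\|\zeta\|_\infty/m_0$. The linear map from $\zeta$ to the first $N$ diagonal entries is therefore within $1/2$ of the identity in the supremum norm. So the required entries are obtained from some $\zeta$ with $\|\zeta\|_\infty\le2z$. ∎

**Lemma 7.** *Let $f$ be bounded, with $\|f\|\le1/800$ under $\mathbb Q$. There are functions $a,b$ with $\|a\|,\|b\|\le1/200$ such that $g(x,y)=f(x,y)-a(x)-b(y)$ is balanced and $\sup|g|\le8\sup|f|$.*

*Proof.* Solve the Schrödinger system, and shift $a$ and $b$ so that $\mathbb Ea=\mathbb Eb=v/2$ for some $v$. Jensen's inequality gives $\mathbb Eg\le0$, so $v\ge\mathbb Ef$. It also gives

$$
v=\mathbb E[e^g(f-g)]\le\log\mathbb Ee^f .
$$

Thus $|v|\le\log\mathbb Ee^{|f|}\le\|f\|\log2$.

Let $f_1(x)$ and $f_2(y)$ be the averages of $f$ over the other variable. Jensen's inequality in one variable gives $a\ge f_1-v/2$ and $b\ge f_2-v/2$. Hence

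$$
a(x)=\log\int e^{f-b}\,\mu(dy)\le \frac v2+U(x),\qquad U(x)=\log\int e^{|f-f_2|}\,\mu(dy).
$$

By Jensen's inequality again, $\|f_1\|,\|f_2\|\le\|f\|$ and $\|U\|\le\|f-f_2\|\le2\|f\|$. The bound on $U$ uses $\|f-f_2\|\le1$. Since $|a|\le|v|/2+|f_1|+U$, we obtain $\|a\|\le\frac72\|f\|$ and $\sup|a|\le\frac72\sup|f|$. The same bounds hold for $b$, so $\|g\|\le8\|f\|\le1/100$ and $\sup|g|\le8\sup|f|$. ∎

**Lemma 8.** *Let $g$ be balanced, let $\eta>0$ be smaller than a suitable absolute constant, and put $M=\eta^{-1/10}$. There are a function $h$ that integrates to $1$ in each variable and a set $B$ such that*

$$
\frac1{2M}\le h\le2M,\qquad \mathbb E_{\mathbb Q}(h^4+h^{-2})\le C,\qquad\mathbb Q(B)\le\eta^2 .
$$

*Moreover, at every point and for every $\rho\in[0,2h]$,*

$$
\rho(g-\log\rho)\ \ge\ (h-\rho)-\frac{(h-\rho)^2}{h}-\eta\rho-4|g|\,\mathbb I_B. \tag{7}
$$

*Proof.* Call $x$ bad if $\int e^{100|g(x,y)|}\mu(dy)>\eta^{-4}$, and define bad $y$ symmetrically. Each bad set has measure at most $2\eta^4$. Let $B$ be the set on which $x$ is bad, $y$ is bad, or $|g|>\log M$. Put $h_0=1$ on $B$ and $h_0=e^g$ elsewhere.

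If $x$ is not bad, the section $B_x$ has measure at most $2\eta^4+\eta^{-4}M^{-100}\le3\eta^4$. In particular $\mathbb Q(B)\le5\eta^4$. For such $x$, Hölder's inequality gives

$$
\Big|\int h_0\,\mu(dy)-1\Big|\le\int_{B_x}e^{|g|}\mu(dy)\le\eta^{-4/100}(3\eta^4)^{99/100}\le3\eta^3 .
$$

For bad $x$ the left side is zero. The same holds in the other variable.

Define $h$ by subtracting these two marginal errors from $h_0$ and adding their common mean. Then $h$ has unit marginals and $|h-h_0|\le9\eta^3$. Since $1/M\le h_0\le M$, we have $|\log h-\log h_0|\le\eta$. Together with $|\log h_0|\le|g|$, this gives the stated bounds on $h$.

Finally, $\log t\le t-1$ implies $\rho\log(\rho/h)\le(\rho-h)+(\rho-h)^2/h$. Also $\log h-g\le\eta+|g|\mathbb I_B$, and $\rho\le4$ on $B$. These facts give (7). ∎

**Proposition 9.** *Let $g$ be balanced, let $d$ be large, and let $m,m'\in[d/\kappa,\kappa d]$. Let $x_1,\dots,x_m,y_1,\dots,y_{m'}$ be independent with law $\mu$, and put $F_{ij}=g(x_i,y_j)$. Then $\|d\,S(F)\|\le C_1$, where $C_1\ge1$ depends only on $\kappa$.*

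*Proof.* Assume $m\le m'$. It suffices to show that

$$
\Pr(|S(F)|>C\eta)\le Ce^{-\eta d}\qquad\text{for all }\eta\ge1/d.
$$

Call an event *likely* if it fails with probability at most $Ce^{-\eta d}$.

*Upper tail.* Append zero rows to $F$ to obtain a square matrix $F'$. Appending rows of ones to a density shows that $m'S(F')\ge mS(F)$. Let $\rho'_{ij}=e^{F'_{ij}-a_i-b_j}$ be the optimal density for $F'$. The van der Waerden inequality gives

$$
\operatorname{per}(e^{F'})=e^{m'S(F')}\operatorname{per}(\rho')\ge e^{mS(F)}\,m'! .
$$

Each term of the permanent on the left is a product of independent factors of mean $1$. Therefore $\mathbb Ee^{mS(F)}\le1$, and $S(F)\le\kappa\eta$ is likely.

*Lower tail.* We use a device of Hoeffding (1963). For a function $\varphi(x,y)$, the average $\langle\varphi\rangle$ over the sample is an average, over injections $\iota$, of the sums $m^{-1}\sum_i\varphi(x_i,y_{\iota(i)})$. Each of these sums has independent terms. By convexity $\mathbb Ee^{m\langle\varphi\rangle}\le(\mathbb Ee^\varphi)^m$, so it is likely that

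$$
\langle\varphi\rangle\le\log\mathbb Ee^\varphi+\kappa\eta. \tag{8}
$$

Fix a small $\eta_0$ depending on $\kappa$. If $\eta\ge\eta_0$, the constant density and (8) show that $S(F)\ge-\langle|g|\rangle\ge-C\eta$ is likely.

Now let $\eta<\eta_0$, and take $h,B,M$ from Lemma 8. Write $h_{ij}=h(x_i,y_j)$. Let $1+\Delta_i$, $1+\Delta'_j$ and $1+\bar\Delta$ be the row, column and overall averages of this matrix. Set

$$
E_{ij}=\Delta_i+\Delta'_j-\bar\Delta,\qquad\rho=h-E .
$$

All row and column averages of $\rho$ equal $1$. By Hoeffding's inequality, the probability that some $|\Delta_i|$ or $|\Delta'_j|$ exceeds $1/(12M)$ is at most

$$
4\kappa d\exp\big(-d\eta^{2/5}/(288\kappa)\big).
$$

This is at most $Ce^{-\eta d}$, because $d\eta^{2/5}\ge\max(d^{3/5},\eta_0^{-3/5}\eta d)$. So it is likely that all $|E_{ij}|\le1/(4M)$. In that case $0\le\rho\le2h$, and (7) gives

$$
S(F)\ge\bar\Delta-\langle E^4\rangle^{1/2}\langle h^{-2}\rangle^{1/2}-\eta-4\langle|g|\mathbb I_B\rangle. \tag{9}
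$$

Let $\nu(x)=\int h(x,y)^2\mu(dy)$. Then $1\le\nu\le2M$ and $\mathbb E\nu^2\le C$. Apply (8) to the functions $|g|\mathbb I_B$, $h^{-2}/(4M^2)$ and $\nu^2/(4M^2)$. For the first, Cauchy–Schwarz gives $\mathbb Ee^\varphi\le1+\sqrt2\,\eta$. The other two take values in $[0,1]$, so they satisfy $\mathbb Ee^\varphi\le1+2\mathbb E\varphi$. Since $M^2\eta\le1$, it is likely that

$$
\langle|g|\mathbb I_B\rangle\le C\eta,\qquad\langle h^{-2}\rangle\le C,\qquad\langle\nu^2\rangle\le C .
$$

Conditionally on the $x_i$, the moment form of Bernstein's inequality gives

$$
\|\Delta_i\|_{4\eta d}\le C\big(\sqrt{\nu(x_i)\eta}+M\eta\big)\le C\sqrt{\nu(x_i)\eta}. \tag{10}
$$

By Minkowski's inequality, $m^{-1}\sum_i\Delta_i^4$ has conditional $L^{\eta d}$ norm at most $C\eta^2\langle\nu^2\rangle$. By Markov's inequality it is likely to be at most $C\eta^2$. The same argument applies to columns, and $\bar\Delta^4\le m^{-1}\sum_i\Delta_i^4$. Thus $\langle E^4\rangle\le C\eta^2$ is likely.

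It remains to bound $\bar\Delta$ from below. Put

$$
\psi(y)=m^{-1}\sum_ih(x_i,y)-1,\qquad v=\int\psi^2\,d\mu .
$$

The column version of (10), for fixed $y$, and Minkowski's inequality give $\|v\|_{\eta d}\le C\eta$. So $v\le C\eta$ is likely. Given the $x_i$, the variable $\bar\Delta$ is the average of the independent variables $\psi(y_j)$. These have mean zero and variance $v$, and are at least $-1$. The one-sided Bernstein inequality gives

$$
\Pr(\bar\Delta<-t\mid x_1,\dots,x_m)\le\exp\Big(-\frac{m't^2}{2v+2t/3}\Big).
$$

Hence $\bar\Delta\ge-C\eta$ is likely. Substituting these bounds in (9) finishes the proof. ∎

**Proposition 10.** *Let $g$ be balanced, and let $\mathbb P$ be a coupling of $\mu$ with itself such that $\mathbb P(g\ge a)\ge1/2$ for some $a\ge2$. Let $d$ be large and $d/\kappa\le N\le m,m'\le\kappa d$. Draw the pairs $(x_i,y_i)$, $i\le N$, from $\mathbb P$, and the remaining $x_i,y_j$ from $\mu$, all independently. Put $F_{ij}=g(x_i,y_j)$ and $\Lambda=\min(e^{a/2},\sqrt d)$. Then, with probability at least $0.9$,*

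$$
d\,S(F)\ge\frac{\Lambda a}{8\kappa^3}-C_2,
$$

*where $C_2$ depends only on $\kappa$.*

*Proof.* Call the entries $(i,i)$ with $i\le N$ *diagonal*. At every other entry, $(x_i,y_j)$ has law $\mathbb Q$. Apply Lemma 8 with $\eta=1/d$. Let $H_{ij}=h(x_i,y_j)$ off the diagonal and $H_{ii}=1$ on it. Define $\Delta_i,\Delta'_j,\bar\Delta,E$ from $H$ as in the previous proof.

Given $x_i$, the off-diagonal entries of row $i$ are independent with mean $1$. The same is true of columns. Hence $\mathbb EE_{ij}^4\le C/d^2$. By Hoeffding's inequality, $\max|E_{ij}|\le1/(4M)$ with probability $1-o(1)$.

Each off-diagonal entry of $H-1$ depends on two of the independent draws, and has conditional mean zero given either one. Two such entries are uncorrelated unless they depend on the same two draws, and at most two entries do so. Thus $\mathbb E\bar\Delta^2\le C/d^2$.

Suppose that $\max|E_{ij}|\le1/(4M)$. Add to $H-E$ a matrix from Lemma 6, so that the result $\rho$ has diagonal entries $\Lambda\,\mathbb I(F_{ii}\ge a)$. The other entries change by at most $Cd^{-1/2}\le1/(4M)$. So $\rho$ is a density, and $\rho\le2h$ off the diagonal.

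Sum (7) over the off-diagonal entries. Their contribution to $\langle\rho(F-\log\rho)\rangle$ is at least $-Y$, where

$$
Y=|\bar\Delta|+\frac Cd+\frac C{mm'}\sum_{\text{off-diagonal}}\Big(\frac{E_{ij}^2+1/d}{H_{ij}}+|F_{ij}|\,\mathbb I_B(x_i,y_j)\Big).
$$

Cauchy–Schwarz gives $\mathbb EY\le C/d$. So $Y\le C_2/d$ with probability at least $0.95$.

With probability $1-o(1)$, at least $d/(4\kappa)$ diagonal entries satisfy $F_{ii}\ge a$. Each contributes at least $\Lambda(a-\log\Lambda)/(mm')\ge\Lambda a/(2\kappa^2d^2)$. The other diagonal entries contribute zero. Adding the contributions proves the claim. ∎

### 7.2 Results on the Local Structure of the Networks

Let $G=G_1\cup G_2$. The *$j$-cone* of a vertex $u$ is the family of non-backtracking walks in $G$ of length at most $j$ that start at $u$. The $j$-cone of an ordered pair $(w,u)$ consists of those walks whose first step, if there is one, is not to $w$. A list of vertices or ordered pairs is *$j$-disjoint* if all the walks in its $j$-cones end at different vertices. For a single item, this says that its cone is a tree.

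The *cycle rank* of a connected multigraph is its number of edges, minus its number of vertices, plus one. Put $J=\lceil2/\beta\rceil$.

**Lemma 11.** *Let $s\ge s_0$ and $1\le L=o(\log n/\log d)$. There is $\kappa\ge2/s_0$, depending only on $s_0$ and $\delta$, such that the following hold with high probability.*

(i) *Every vertex has at least $d/\kappa+1$ neighbors in $G_1\cap G_2$, and at most $\kappa d$ in $G$.*

(ii) *Every ball of radius $3L$ in $G$ induces a subgraph of cycle rank less than $J$.*

*Moreover, for $m\le\log n$ independent uniform vertices, the probability that (i) holds and the vertices are not $L$-disjoint is at most $n^{-\beta/2}$ for large $n$.*

*Proof.* A degree in $G_1\cap G_2$ is at most $\vartheta sd$ with probability at most $\exp(-sd(1-\vartheta+\vartheta\log\vartheta))$. By (1), this is $o(1/n)$ for a small $\vartheta>0$ depending on $\delta$. A degree in $G$ exceeds $12d$ with probability at most $2^{-12d}$. This proves (i).

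Consider connected subgraphs of $G$ that contain a given vertex and have $v$ vertices and cycle rank $j$. Choosing a rooted spanning tree and $j$ further edges shows that their expected number is at most

$$
4^vv^{2j}(2d)^{v-1}(2n^{-\beta})^j .
$$

For fixed $j$, the sum of this bound over $v=O(L)$ is $n^{-\beta j+o(1)}$. A ball that violates (ii) contains such a subgraph with $j=J$: take $J$ edges outside a breadth-first tree, together with the tree paths to their endpoints. A union bound over the center proves (ii).

If the $m$ vertices are not $L$-disjoint, then one of them lies in such a subgraph with $j=1$, or two of them are within distance $2L$. On (i), the latter event has probability at most $n^{-1+o(1)}$. Since (1) forces $\beta\le1$, the last claim follows. ∎

Mark each edge of a cone as common, belonging to $G_1$ only, or belonging to $G_2$ only. Mark each vertex with its pair of labels. Let $\mathrm{GW}_j$ be the law of the marked tree of depth $j$ that has independent Poisson numbers of children of these three kinds, with means $sd$, $(1-s)d$ and $(1-s)d$, and independent label pairs from $\lambda$. The two trees seen from its root in the two networks have joint law $\mathbb P_j$.

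**Lemma 12.** *Fix vertices or ordered pairs $e_1,\dots,e_m$, and marked trees $T_1,\dots,T_m$ of depth at most $j$ with $N\le n^{\beta/3}$ vertices in total. For large $n$, the probability that the $e_i$ are $j$-disjoint, with cones isomorphic to the $T_i$, is at most $2\prod_i\mathrm{GW}_j(T_i)$.*

*Proof.* Let $I$ be the number of tree vertices of depth less than $j$. Fix an assignment of distinct network vertices to the tree vertices, with the prescribed roots. A vertex of depth less than $j$ can have no neighbor outside the assigned set, except for the excluded neighbor of a root. This has probability at most

$$
\exp\big(-(2-s)I(d-(N+1)n^{-\beta})\big)\le2e^{-(2-s)dI},
$$

independently of the tree edges and the labels.

Now sum the probabilities of the tree edges over assignments, starting from the leaves. By (1), each edge contributes at most $sd$ or $(1-s)d$, according to its kind. Multiply by the label probabilities and divide by $\prod_i|\mathrm{Aut}(T_i)|$. The result is $2\prod_i\mathrm{GW}_j(T_i)$. ∎

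On event (i), the size restriction in Lemma 12 holds automatically for $j\le L$ and $m\le\log n$.

*Proof of Proposition 1.* Apply Lemma 11 with $L=1$. Distinct vertices have at most $J$ common neighbors. So the stationary mass entering the set of true pairs in one step is at most $J\kappa/d$, and the same mass must leave it.

With high probability, all but $o(n)$ vertices $u$ have at least a fraction $(1-s)/2$ of their $G_1$-edges missing from $G_2$. From such a pair $(u,u)$, the chain leaves the true pairs with probability at least $(1-s)/2$. These pairs therefore have total mass $O(1/d)$. Each remaining true pair has mass at most $\kappa^2/n$, by (i). ∎

### 7.3 Results on Exact Recovery

*Proof of Theorem 2.* Take $\kappa$ from Lemma 11, and $C_1,C_2$ from Propositions 9 and 10. Set $\gamma=1/(800C_1)$ and $q=e^{-800A}$, where $A\ge6$ is a large constant chosen in Step 1. Put

$$
k_0=\log^* n+12,\qquad\ell=k_0+2,\qquad L=k+r,
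$$

so that $k=k_0+\ell$. Since $d\ge\log n$, we have $C^\ell=d^{o(1)}$ for every constant $C$.

**Step 1: amplification on trees.** We define bounded functions $f_j,g_j$ on $\mathcal X_{r+j}^2$. Start with $f_0=A(1-c)$. By (4), $\|f_0\|\le1/800$ under $\mathbb Q_r$. Given $f_j$, let $g_j$ be the balanced function supplied by Lemma 7. If the roots of $x$ and $y$ both have between $d/\kappa$ and $\kappa d$ children, with subtrees $x_i$ and $y_l$, set

$$
f_{j+1}(x,y)=\gamma d\,S\big((g_j(x_i,y_l))_{i,l}\big).
$$

Otherwise set $f_{j+1}(x,y)=0$. Proposition 9, applied conditionally on the root degrees, gives $\|f_{j+1}\|\le1/800$ under $\mathbb Q_{r+j+1}$. So the construction continues. By (6) and Lemma 7, $\sup|g_j|\le8Ad^j$.

Define $a_0=A-2$ and $a_{j+1}=a_j\min(e^{a_j/4},d^{1/4})$. We claim that

$$
\mathbb P_{r+j}(g_j\ge a_j)\ge1/2\qquad\text{for all }j.
$$

Each function subtracted in Lemma 7 exceeds $1$ with probability at most $2e^{-200}$. It is therefore enough to show that $f_j\ge a_j+2$ with probability at least $3/4$. For $j=0$ this is (4).

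Suppose the claim holds for $j$. Under $\mathbb P_{r+j+1}$, with probability $1-o(1)$, the roots have at least $d/\kappa$ common children and at most $\kappa d$ children each. Proposition 10 then shows that, with probability at least $3/4$,

$$
f_{j+1}\ge\gamma\Big(\frac{\Lambda a_j}{8\kappa^3}-C_2\Big),\qquad\Lambda=\min(e^{a_j/2},\sqrt d).
$$

If $A$ and $d$ are large in terms of $\kappa$, the right side is at least $\sqrt\Lambda\,a_j+2=a_{j+1}+2$. This proves the claim.

As long as $e^{a_j/4}<d^{1/4}$, we have $a_{j+1}/4\ge e^{a_j/4}$. Since $a_0/4\ge1$, this phase ends within $\log^* n$ steps. Each later step multiplies $a_j$ by $d^{1/4}$, so $a_{k_0}\ge d^3$. Writing $g=g_{k_0}$ and $g_+=\max(g,0)$, we have

$$
\bar g:=\mathbb E_{\mathbb P_{r+k_0}}g_+\ge d^3/2,\qquad\sup|g|\le D:=8Ad^{\ell-2}. \tag{11}
$$

**Step 2: reduction of the program.** We work on the events of Lemma 11. Every state then has between $d/\kappa$ and $\kappa d$ successors. We evaluate $g_j$ on pairs of states through their trees of depth $r+j$.

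For $t\ge2$, recursion (3) reads $-W_{t-1}/\varepsilon_{t-1}=\gamma d\,S(-W_t/\varepsilon_t)$. By (6) and induction on $j\le k_0$, the function $-W_{k-j}/\varepsilon_{k-j}$ differs from $g_j$ by a function of the first state plus a function of the second. The expectations of such functions do not depend on the coupling. Consequently

$$
W_0(u,v)=-\varepsilon_\ell V(u,v)+a(u)+b(v) \tag{12}
$$

for some functions $a,b$, where

$$
V(u,v)=\max\Big\{\mathbb E\,g(X_\ell,Y_\ell)-\sum_{t=1}^\ell(\gamma d)^{t-\ell}\,\mathbb E\,K(R_t)\Big\}.
$$

The maximum is over transition couplings of horizon $\ell$ started at $(u,v)$. Since $0\le K(R_t)\le\log(\kappa d)$, the penalty lies between $0$ and $\log n$. It suffices to prove that

$$
\min_uV(u,u)\ge d^{-o(1)}\bar g,\qquad\max_{u\ne v}V(u,v)\le d^{-1+o(1)}\bar g. \tag{13}
$$

Indeed, the terms $a,b$ in (12) contribute equally to all vertex alignments, and (13) then makes the identity the unique optimum.

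**Step 3: classification of pairs of states.** At time $1\le t\le\ell$, call a pair $(e,e')$

* *far* if $e,e'$ are $(L-t)$-disjoint;
* *twin* if $e=e'$ and this single state is $(L-t)$-disjoint;
* *irregular* otherwise.

Successors of a far pair are far. Successors of a twin pair are twin or far. Put $\theta=8J\kappa/d$. We claim that, under any coupling and from any pair, the next pair is irregular with probability at most $\theta$. If the two heads are different, the next pair is far with probability at least $1-\theta$.

To see this, take the union of the subgraphs induced by the balls of radius $L$ about the two heads, and identify the heads to a single vertex $o$. By (ii), the resulting multigraph has cycle rank at most $2J$. Call an edge-end at $o$ *exceptional* unless its edge is the only one joining $o$ to a tree component of the multigraph with $o$ removed.

A component of cycle rank $i$ that is joined to $o$ by $j$ edges contributes $i+j-1$ to the total rank. Unless $i=0$ and $j=1$, we have $j\le2(i+j-1)$. A loop has two ends and contributes $1$. So there are at most $4J$ exceptional ends, and the probability that either walk uses one is at most $\theta$. Distinct non-exceptional ends lead to disjoint trees, from which a non-backtracking walk cannot return. This proves the claim.

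It follows that the pair at time $t$ is irregular with probability at most $\theta^t$. By (11),

$$
\ell\,\theta^{\ell-1}D=d^{-1+o(1)}. \tag{14}
$$

**Step 4: uniform estimates.** Since $g$ is balanced, $\mathbb Q_{r+k_0}(|g|>\log n)\le2n^{-100}$. Lemma 12 and a union bound show that, with high probability,

$$
|g(e,e')|\le\log n\quad\text{for every far pair at time }\ell. \tag{15}
$$

For a twin $(e,e)$ at time $t$, let $N$ be the number of $(\ell-t)$-step continuations of $e$ in $G_1\cap G_2$. Let $\Sigma_t(e)$ be the sum of $g_+(f,f)$ over their final states $f$. By (i),

$$
(d/\kappa)^{\ell-t}\le N\le(\kappa d)^{\ell-t}.
$$

Under $\mathrm{GW}_{L-t}$, and given $N$, the corresponding sum has $N$ independent terms in $[0,D]$ with mean $\bar g$. For $z\in[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Exponential Markov inequalities therefore show that

$$
\tfrac12N\bar g-10D\log n\ \le\ \Sigma_t(e)\ \le\ 2N\bar g+10D\log n \tag{16}
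$$

fails with probability at most $2n^{-10}$. By Lemma 12 and a union bound, with high probability (16) holds for all twins at all times. We now fix networks satisfying (i), (ii), (15) and (16).

**Step 5: false pairs.** Start any coupling at $(u,v)$ with $u\ne v$. Far and irregular pairs at time $\ell$ contribute at most $\log n+\theta^\ell D$ to $\mathbb Eg$.

The probability of ever reaching a twin is at most $\theta$. The probability of first reaching one at time $t$ is at most $\theta^{t-1}$. From a twin $(e,e)$ at time $t$, the walks end at a twin only if they follow a common continuation. Each continuation has probability at most $(\kappa/d)^{\ell-t}$. By (16), the conditional contribution of final twins is at most

$$
(\kappa/d)^{\ell-t}\,\Sigma_t(e)\le2\kappa^{2\ell}\bar g+10\,\theta^{\ell-t}D\log n .
$$

Summing over $t$ gives

$$
V(u,v)\le\log n+\theta^\ell D+2\theta\kappa^{2\ell}\bar g+10\,\ell\,\theta^{\ell-1}D\log n .
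$$

By (11) and (14), this is at most $d^{-1+o(1)}\bar g$.

**Step 6: true pairs.** Start at $(u,u)$ and use the following coupling. When the states differ, the walks move independently. When they agree, index the common successors identically, and use a density with the value $d/(6\kappa)$ at each pair $(f,f)$ of common successors. At the last step, use the value $0$ instead whenever $g(f,f)\le0$. Such densities are obtained by adding a matrix from Lemma 6 to the constant density. Each prescribed positive transition has probability at least $1/(6\kappa^3d)$.

Unless the pair at time $\ell-1$ is irregular, the final pair is either far or a twin with $g>0$. At least $d/\kappa-4J$ common first steps lead to twins. By (14), (15), (16) and the bound on the penalty,

$$
V(u,u)\ge\frac{d/\kappa-4J}{(6\kappa^3d)^\ell}\Big(\tfrac12(d/\kappa)^{\ell-1}\bar g-10D\log n\Big)-3\log n .
$$

Here $D\log n\le8Ad^{\ell-1}$ and $\bar g\ge d^3/2$, so the right side is at least $d^{-o(1)}\bar g$. This proves (13). ∎

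*Proof of Corollary 3.* Under $\mathbb Q_1$, the difference of the root degrees, divided by $\sqrt d$, converges in law to $N(0,2)$. Its absolute value is at most $q$ with limiting probability at most $q/\sqrt\pi<q$. Under $\mathbb P_1$, the difference has mean zero and variance $2(1-s)d$. Chebyshev's inequality gives $\mathbb P_1(c=1)\le2(1-s)/q^2\le1/4$. Thus (4) holds. ∎

### 7.4 Results Concerning the Threshold

We use the following facts about Poisson processes (Last and Penrose, 2017, Chapters 12 and 18). For a process with points $z_i$ and finite intensity $\nu$, the multiple Wiener–Itô integral of $F_1,\dots,F_m\in L^2(\nu)$ is

$$
I(F_1,\dots,F_m)=\sum_{B\subseteq[m]}\ \prod_{a\notin B}\Big(-\int F_a\,d\nu\Big)\sum_{\iota\text{ injective on }B}\ \prod_{a\in B}F_a(z_{\iota(a)}). \tag{17}
$$

Integrals of different orders are orthogonal. The inner product of $I(F_1,\dots,F_m)$ and $I(F'_1,\dots,F'_m)$ is the permanent of the matrix $(\int F_aF'_b\,d\nu)_{a,b}$. The integrals of all finite multisets drawn from an orthogonal basis of $L^2(\nu)$ form an orthogonal basis for the square-integrable functions of the process.

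**Lemma 13.** *The space $L^2(\mu_j)$ has an orthonormal basis $(\Phi_\tau)$, indexed by the colored trees of depth at most $j$, such that*

$$
\mathbb E_{\mathbb P_j}\,\Phi_\tau(x)\Phi_{\tau'}(y)=w(\tau)\,\mathbb I(\tau=\tau').
$$

*The single vertex of color $0$ indexes the constant function $1$. Each moment of each $\Phi_\tau$ is bounded uniformly over $d\ge1$. Moreover, $\mathbb E_{\mathbb Q_j}(d\mathbb P_j/d\mathbb Q_j)^2=Z_j$.*

*Proof.* For $j=0$, use the functions $\phi_i$. Under $\mu_{j+1}$, the subtrees at the root form a Poisson process whose intensity is $d$ times $\mu_j$. Let $\tau$ have root color $i$ and subtrees $\tau_1,\dots,\tau_m$, and let $m_1,m_2,\dots$ be the multiplicities of the distinct subtrees. Define

$$
\Phi_\tau(x)=\phi_i(\text{root label of }x)\,\Big(d^m\prod_lm_l!\Big)^{-1/2}I(\Phi_{\tau_1},\dots,\Phi_{\tau_m}).
$$

By the facts above, these functions form an orthonormal basis.

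Under $\mathbb P_{j+1}$, regard the common children and both kinds of private children as one Poisson process. Extend a function of the $x$-subtree by zero to the private children of $y$, and conversely. By induction, the inner product of the extensions of $\Phi_\tau(x)$ and $\Phi_{\tau'}(y)$ is $sd\,w(\tau)\mathbb I(\tau=\tau')$. The permanent formula gives the correlation identity at depth $j+1$.

For the moments, apply inclusion–exclusion to the injectivity condition in (17). This expresses $d^{-m/2}I(\Phi_{\tau_1},\dots,\Phi_{\tau_m})$ as a fixed polynomial in the sums

$$
d^{-|B|/2}\sum_i\prod_{a\in B}\Phi_{\tau_a}(x_i),\qquad\emptyset\ne B\subseteq[m],
$$

where the sums with $|B|=1$ are centered. The $p$th cumulant of such a sum is $d^{1-p|B|/2}\,\mathbb E(\prod_{a\in B}\Phi_{\tau_a})^p$, except that it is zero when $p=|B|=1$. By induction all these cumulants are bounded, and so are the moments of $\Phi_\tau$.

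Finally, $d\mathbb P_j/d\mathbb Q_j$ is the kernel of the conditional expectation operator on $L^2(\mu_j)$. That operator is diagonal in our basis, with eigenvalues $w(\tau)$. Its squared Hilbert–Schmidt norm is therefore $Z_j$. ∎

*Proof of Theorem 4, part 1.* Take $q$ from Theorem 2 with $s_0=s$. Since $Z=\infty$, there is a finite family $\mathcal T$ of colored trees, excluding the single vertex of color $0$, such that

$$
b:=\sum_{\tau\in\mathcal T}w(\tau)^2\ge\frac{48}{s^2q}.
$$

Let $r-1$ bound their depths. For $x,y\in\mathcal X_r$, define

$$
\xi_\tau(x)=d^{-1/2}\sum_i\Phi_\tau(x_i),\qquad T(x,y)=\sum_{\tau\in\mathcal T}w(\tau)\,\xi_\tau(x)\,\xi_\tau(y),\qquad c=\mathbb I(T<sb/2),
$$

where the $x_i$ are the subtrees at the root. The family $\mathcal T$ is fixed, so (17) evaluates $c$ in polynomial time.

The $\xi_\tau$ are centered and orthonormal. Under $\mathbb Q_r$, the statistic $T$ therefore has mean zero and variance $b$.

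Under $\mathbb P_r$, we have $\mathbb E\,\xi_\tau(x)\xi_{\tau'}(y)=s\,w(\tau)\mathbb I(\tau=\tau')$. All joint fourth cumulants of these Poisson sums are $O(1/d)$, by the moment bound in Lemma 13. Thus $T$ has mean $sb$ and variance

$$
b+s^2\sum_{\tau\in\mathcal T}w(\tau)^4+O(1/d)\le3b .
$$

Chebyshev's inequality gives $\mathbb Q_r(c=0)\le4/(s^2b)\le q$ and $\mathbb P_r(c=1)\le12/(s^2b)\le1/4$. Theorem 2 applies. ∎

*Proof of Theorem 4, parts 2 and 3.* Put $L=k+r$. By (3), $W_0(u,v)$ is a deterministic function $W$ of $(x_L(u),y_L(v))$. Extend $W$ arbitrarily to all of $\mathcal X_L^2$. Let $m=\lceil\sqrt{\log n}\,\rceil$.

For trees $x_1,y_1,\dots,x_m,y_m$, consider the assignment problem with costs $W(x_i,y_j)$. Let $\omega$ be the probability that a uniformly chosen optimal permutation of this problem is the identity. Under $\mathbb Q_L^{\otimes m}$ the columns are exchangeable, so $\mathbb E\omega=1/m!$. Since $\omega^2\le\omega$, Cauchy–Schwarz and Lemma 13 give

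$$
\mathbb E_{\mathbb P_L^{\otimes m}}\,\omega\le\big(Z_L^m/m!\big)^{1/2}.
$$

Now fix the networks and $m$ distinct vertices. If an optimal permutation of all $n$ vertices fixes these $m$, then the identity is optimal for their submatrix. Replacing it by any optimal permutation of the submatrix gives an optimal permutation of all vertices, and all permutations obtained in this way are distinct. So a uniformly chosen optimal permutation fixes the $m$ vertices with probability at most $\omega$, evaluated at their trees.

Let $\mathrm{acc}$ be the accuracy, set to zero if event (i) fails. Choose the $m$ vertices independently and uniformly. Lemmas 11 and 12 give

$$
\mathbb E\,\mathrm{acc}^m\le2\big(Z_L^m/m!\big)^{1/2}+n^{-\beta/2}.
$$

Taking $m$th roots, we obtain

$$
\mathbb E\,\mathrm{acc}\le2\sqrt{eZ_L/m}+n^{-\beta/(2m)} .
$$

This tends to zero whenever $Z_L=o(\sqrt{\log n})$. In particular it does so when $Z<\infty$, which proves part 2.

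For part 3, put $a=(1-s^2)^{-1}+\log\chi$. Since $Z_j\ge1$, equation (5) gives $Z_{j+1}\le e^{aZ_j}$. The numbers $b_j=2aZ_j$ then satisfy $b_{j+1}\le e^{b_j}$. If $L\le\log^* n-\log^* b_0-3$, it follows that $Z_L\le b_L\le\log\log n$, and the same bound applies. ∎
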